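# Minimal Dimension of Well-Conditioned Koopman Forms of Triangular Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower triangular polynomial systems have exact finite dimensional Koopman forms that contain the state. These forms can be very large, and one may hope to shrink them by using a nonlinear decoder or by accepting some error. We show that, on large domains, this cannot save even one observable without a loss of conditioning or accuracy. Let $K$ be the least dimension of an exact state-inclusive form of such a system. Every model with fewer than $K$ observables and a 1-Lipschitz decoder, on a ball of sufficiently large radius $R$, has an encoder Lipschitz constant, a reconstruction error or a lifted prediction error exceeding a fixed power of $R$. For every sparsity pattern and almost all coefficients, $K$ is the number of nonconstant monomials produced by the procedure of Iacob, Schoukens and Tóth. For $n$ states and degree $d$, we determine the largest value of $K$ exactly. For fixed $d$, it is $d^{\,n^2/2-O(n\log n)}$.

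## 1. Introduction

A Koopman form replaces a nonlinear system by a linear one whose states are functions of the original state, called observables. The cost of analysis and control design then depends on the number of observables. Hence, once an exact form is known to exist, it matters how small it can be made.

Starting from a planar example (Brunton et al., 2016), Iacob et al. (2023) proved that every lower triangular polynomial system has an exact finite form. Their procedure collects the monomials that appear under repeated differentiation of the states. Existence is also known under a condition on the dependency graph (Belabbas and Chen, 2023) and for block-oriented systems (Iacob et al., 2025). For exact forms that contain the state, existence is characterized by the span of the Lie derivatives (Claude et al., 1983), and the least number of observables is studied by Belabbas (2022) and Ko and Belabbas (2024). However, these minimality results do not cover Koopman autoencoders (Lusch et al., 2018), which are approximate and recover the state nonlinearly. For such models, topological obstructions are known (Liu et al., 2025; Kvalheim and Sontag, 2025; Kvalheim and Arathoon, 2026). Topology alone cannot force more than $n$ observables for a generic triangular system, because a polynomial change of coordinates linearizes it.

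This paper shows that the savings offered by nonlinear decoders disappear when conditioning on large domains is taken into account. For every system in the class, the least dimension at which distortion and error remain bounded on growing balls equals the exact state-inclusive dimension. The lower bound allows arbitrary Lipschitz observables and time-varying lifted dynamics. It needs no stability or nonresonance assumption, and it uses lifted predictions over only one unit of time. We then prove that the monomial procedure attains this dimension for almost all coefficients. For example, a generic quadratic triangular system with six states has an exact model with 6 observables, but it needs 1827 to stay well conditioned and accurate as the domain grows.

Section 2 gives the results and their proofs. Section 3 applies them to the example of Iacob et al. (2023), and Section 4 concludes.

## 2. Minimal dimension of the embedding

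We first define the models under consideration. We then prove the lower bound, evaluate it for the monomial procedure, and treat inputs.

### 2.1 Koopman framework

Let $n,d\ge2$ and $D=d^{n-1}$. Consider $\dot x=f(x)$ of the form

$$\dot x_1=a_1x_1,\qquad \dot x_k=a_kx_k+p_k(x_1,\dots,x_{k-1}),\quad 2\le k\le n, \tag{1}$$

where $a_k\in\mathbb R$ and the real polynomials $p_k$ have total degree at most $d$. Write $F^t$ for the flow, $\mathcal L$ for the Lie derivative along $f$, and $\partial_i=\partial/\partial x_i$. Norms and Lipschitz constants are Euclidean, and $\mathbb B_R=\{|x|\le R\}$. Define

$$V=\operatorname{span}\{1,\ \mathcal L^jx_k:\ j\ge0,\ 1\le k\le n\},\qquad K=\dim V-1 .$$

If $x_k$ is given weight $d^{k-1}$, then $\mathcal L$ does not increase weighted degree, so $K$ is finite. The space $V$ is the smallest Koopman invariant space containing the affine functions. Thus $K$ is the least dimension of an exact form $\dot z=Az+b$ whose observables include the states. The offset $b$ stands in for the constant observable.

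**Definition.** An $(N,\kappa,\varepsilon)$-*model* on $\mathbb X\subset\mathbb R^n$ consists of a $\kappa$-Lipschitz encoder $\Phi:\mathbb X\to\mathbb R^N$, a 1-Lipschitz decoder $\Psi:\Phi(\mathbb X)\to\mathbb R^n$, and matrices $A_t$ and vectors $b_t$ for $0\le t\le1$, such that

$$|\Psi(\Phi(x))-x|\le\varepsilon, \tag{2}$$

$$|\Phi(F^tx)-A_t\Phi(x)-b_t|\le\varepsilon . \tag{3}$$

Condition (2) is required for all $x\in\mathbb X$. Condition (3) is required whenever the trajectory stays in $\mathbb X$ during $[0,t]$.

Any Lipschitz decoder can be normalized by rescaling the lifted state. Hence $\kappa$ plays the role of the condition number $\operatorname{Lip}(\Phi)\operatorname{Lip}(\Psi)$. No bound or regularity is imposed on $A_t$ and $b_t$. The model is *time invariant* if they come from an equation $\dot z=Az+b$.

### 2.2 Lower bound for arbitrary observables

**Theorem 1.** For every system (1), the following hold.

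(a) For all $R,\eta>0$, there is a time invariant $(K,1+\eta,0)$-model on $\mathbb B_R$.

(b) There is an $R_0$, depending on the system, such that for $R\ge R_0$ every $(N,\kappa,\varepsilon)$-model on $\mathbb B_R$ with $N<K$ satisfies

$$\max\{\kappa,\varepsilon\}>R^{1/(2D^2)} .$$

For (a), complete $1,x_1,\dots,x_n$ to a basis of $V$ and multiply the added functions by a small constant. Encode by the nonconstant basis elements and decode by projection.

The main step in (b) is to show that an accurate, well-conditioned encoder is close to a polynomial. We first find coordinates suited to large scales. They are analogous to the privileged coordinates used in nilpotent approximation (Hermes, 1991; Bellaïche, 1996).

Given polynomial coordinates $y_k$ with positive integer weights $w_k$, write $\operatorname{wt}$ for weighted degree in $y$. A vector field $Y$ is *homogeneous of order $j$* if each $Yy_k$ is homogeneous of weight $w_k+j$. Suppose that

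$$\operatorname{wt}(\mathcal Ly_k)\le w_k,\qquad \operatorname{wt}(\partial_iy_k)\le w_k-1\qquad\text{for all }i,k. \tag{4}$$

Let $\hat{\mathcal L}$ be the part of $\mathcal L$ of order $0$, and let $X_i$ be the part of $\partial_i$ of order $-1$. Let $\mathfrak n$ be the smallest Lie algebra that contains the $X_i$ and is invariant under $\operatorname{ad}\hat{\mathcal L}$. It is spanned by homogeneous fields of negative order, so it is finite dimensional and nilpotent. Put $\mathfrak n(y)=\{Y(y):Y\in\mathfrak n\}$.

**Lemma 2.** There are polynomial coordinates $y_k=x_k-h_k(x_1,\dots,x_{k-1})$, with $h_k(0)=0$, and weights such that (4) holds, $w_k\le\operatorname{wt}(x_k)\le d^{k-1}$, and $\mathfrak n(0)=\mathbb R^n$.

*Proof.* We use induction on the number of states, starting from $y_1=x_1$ and $w_1=1$. Suppose the first $n-1$ coordinates have been chosen. The candidate

$$y_n=x_n,\qquad w_n=\max\{1,\operatorname{wt}(p_n)\}\le d^{n-1}$$

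satisfies (4).

For any candidate satisfying (4), the coefficients of the fields in $\mathfrak n$ do not depend on $y_n$, and $\mathfrak n(0)$ projects onto $\mathbb R^{n-1}$. If $w_n=1$, then $X_n=\partial/\partial y_n$ and we are done. It therefore suffices to lower $w_n$ whenever $w_n\ge2$ and $\dim\mathfrak n(0)=n-1$.

For $k<n$, choose $Y_k\in\mathfrak n$ of order $-w_k$ such that $Y_k(0)$ projects to the unit vector $e_k$. Set

$$\Theta(s)=\exp(s_1Y_1)\circ\dots\circ\exp(s_{n-1}Y_{n-1})(0).$$

Give $s_k$ weight $w_k$. Then $\Theta_j$ is a homogeneous polynomial of weight $w_j$. For $j<n$, it equals $s_j$ plus a polynomial in variables of smaller weight. Hence the image of $\Theta$ is the graph $y_n=h(y_1,\dots,y_{n-1})$ of a homogeneous polynomial of weight $w_n$.

The flows of fields in $\mathfrak n$ preserve $\mathfrak n$. Thus $\mathfrak n(\Theta(s))$ has dimension $n-1$ and contains every $\partial\Theta/\partial s_k$, so it is the tangent space of the graph. Put $\chi=y_n-h$. For $Y\in\mathfrak n$, the polynomial $Y\chi$ vanishes on the graph and does not depend on $y_n$. Therefore $Y\chi=0$.

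The polynomial $q=\hat{\mathcal L}\chi-a_n\chi$ is also independent of $y_n$, and $Yq=[Y,\hat{\mathcal L}]\chi=0$ for all $Y\in\mathfrak n$. Hence $q\circ\Theta=q(0)=0$. We have shown that

$$\hat{\mathcal L}\chi=a_n\chi,\qquad X_i\chi=0\quad(1\le i\le n). \tag{5}$$

So $\mathcal L\chi-a_n\chi$ and $\partial_i\chi$ are polynomials in $y_1,\dots,y_{n-1}$ of weights at most $w_n-1$ and $w_n-2$, respectively. Thus $\chi$, with weight $w_n-1$, is a new candidate satisfying (4). Every polynomial subtracted in this process has weight at most $d^{n-1}$, which preserves the bound on $\operatorname{wt}(x_n)$. ∎

Fix any coordinates and weights with these properties. Choose $Y_k\in\mathfrak n$ of order $-w_k$ with $Y_k(0)=e_k$, for $1\le k\le n$. When ordered by weight, their coefficient matrix is triangular with unit diagonal. Consequently,

$$\frac{\partial}{\partial y_k}=\sum_jc_{kj}Y_j, \tag{6}$$

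where $c_{kj}$ is a homogeneous polynomial of weight $w_j-w_k$. In particular, $\mathfrak n(y)=\mathbb R^n$ everywhere.

The next lemma is related to the theorem of Antonelli and Le Donne (2020) on horizontally polynomial functions. We use the Fernando–Kac theorem (Kac, 1985; Fernando, 1990; see Belabbas, 2026, Proposition 2.2, for this form):

> If a finite dimensional real Lie algebra is generated by elements that act locally finitely on a module, then every vector of that module lies in a finite dimensional submodule.

Here an operator acts locally finitely if each vector lies in a finite dimensional subspace invariant under it.

**Lemma 3.** Let $\omega:\mathbb R^n\to\mathbb R$ be continuous. Suppose that the distributions $\hat{\mathcal L}^j\omega$, $j\ge0$, span a finite dimensional space, and that a power of each $X_i$ annihilates $\omega$. Then $\omega$ is a polynomial.

*Proof.* The algebra $\mathfrak g=\mathbb R\hat{\mathcal L}+\mathfrak n$ is solvable and is generated by $\hat{\mathcal L}$ and the $X_i$. Let $U$ be the $\mathfrak g$-module of distributions generated by $\omega$.

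For each generator $Z$, the space $W=\operatorname{span}\{Z^j\omega\}$ is finite dimensional. Applying products of at most $l$ elements of $\mathfrak g$ to $W$ gives a finite dimensional $Z$-invariant space, and these spaces exhaust $U$. By the Fernando–Kac theorem, $\dim U<\infty$.

Since $\operatorname{ad}X_i$ lowers order, it is nilpotent on $\mathfrak g$. The Leibniz rule then shows that $X_i$ is nilpotent on $U$. By Lie's theorem, $\mathfrak g$ acts by triangular matrices on the complexification of $U$. The diagonal entries vanish for the $X_i$ and for commutators, hence for all of $\mathfrak n$. So every product of $\dim U$ elements of $\mathfrak n$ annihilates $\omega$.

By (6) and homogeneity, a partial derivative of order $m$ in $y$ is a sum of terms $c(y)Y_{j_1}\cdots Y_{j_l}$ with $w_{j_1}+\dots+w_{j_l}\ge m$. In each term $l\ge m/D$. Hence all derivatives of $\omega$ of order $D\dim U$ vanish. ∎

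We now pass to finite scales. Let

$$\delta_\rho y=(\rho^{w_k}y_k)_k,\qquad Q_\rho=\{|y_k|\le\rho^{w_k}\text{ for all }k\}.$$

Put $F_\rho^t=\delta_\rho^{-1}F^t\delta_\rho$, and let $T_\rho^v$ be the corresponding conjugate of the translation $x\mapsto x+\rho v$. By (4), these maps are polynomial in $(y,v,1/\rho)$, with coefficients smooth in $t$. At $1/\rho=0$ they become the flow $\hat F^t$ of $\hat{\mathcal L}$ and the map $\hat T^v=\exp(\sum v_iX_i)$. By compactness, there is a $C_0\ge2$ such that

$$F^t(Q_\rho)\cup(Q_\rho+v)\subset Q_{C_0\rho}\qquad(\rho\ge1,\ |t|\le1,\ |v|\le\rho). \tag{7}$$

Addition and Lipschitz constants always refer to the original coordinates $x$. Let $\mathcal P_H$ be the space of polynomials of weight at most $H$. It is invariant under the flow, translations and dilations, and its elements have degree at most $H$ in $x$.

The following lemma is proved by the scaling method of regularity theory (Simon, 1997). No elliptic estimate is available here. Compactness comes instead from a pigeonhole argument in time, combined with controllability.

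**Lemma 4.** Fix integers $N,H\ge1$ and put $\theta=H+\frac12$. There is an integer $J$ with the following property. Let $r\ge C_0$ and $\lambda>0$, and let $\phi:Q_r\to\mathbb R$ be $\lambda$-Lipschitz. Suppose that, on $Q_{r/C_0}$, all the functions $\phi\circ F^t$, $0\le t\le1$, lie within uniform distance $\lambda$ of one linear space of dimension at most $N+1$. Let $\Delta(\rho)$ be the uniform distance from $\phi$ to $\mathcal P_H$ on $Q_\rho$. Then

$$\Delta(\rho)\le\max\{J\lambda\rho,\ (2^J\rho/r)^\theta\Delta(r)\}\qquad(J\le\rho\le r). \tag{8}$$

*Proof.* Inequality (8) is trivial if $2^J\rho>r$. By downward induction on the scale, it suffices to find $J$ such that

$$\Delta(\rho)\le\max\Big\{J\lambda\rho,\ \max_{1\le j\le J}2^{-j\theta}\Delta(2^j\rho)\Big\}\qquad(J\le\rho\le2^{-J}r). \tag{9}$$

Suppose that for every $J$ some $\phi,\lambda,r,\rho$ violate (9). Let $P$ be a best approximation of $\phi$ on $Q_\rho$, and define

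$$\omega_J=\frac{(\phi-P)\circ\delta_\rho}{\Delta(\rho)}\quad\text{on }Q_{2^J}.$$

On $Q_1$, both the norm of $\omega_J$ and its distance from $\mathcal P_H$ equal one. Constants below do not depend on $J$, and $\rho\to\infty$ with $J$.

*Growth.* Let $P_j\in\mathcal P_H$ be a best approximation of $\omega_J$ on $Q_{2^j}$, with $P_0=0$. Its error is at most $2^{j\theta}$. Hence $|P_{j+1}-P_j|\le C2^{j\theta}$ on $Q_{2^j}$, and so $|P_{j+1}-P_j|\le C2^{j\theta+(l-j)H}$ on $Q_{2^l}$ for $l>j$. Summing gives

$$|\omega_J|\le C2^{l\theta}\quad\text{on }Q_{2^l},\qquad 0\le l\le J. \tag{10}$$

*Translations.* Since $\Delta(\rho)>J\lambda\rho$, we have

$$|\omega_J\circ T_\rho^v-\omega_J-\pi_J(v,\cdot)|\le1/J\quad\text{on }Q_{2^J/C_0},\qquad |v|\le1. \tag{11}$$

Here $\pi_J(v,y)$ is the contribution of $P$. It is a polynomial of bounded degree that vanishes at $v=0$, and its coefficients are bounded by (10) and (11). Thus, on any fixed compact set, $T_\rho^v$ changes the value of $\omega_J$ by at most $C|v|+1/J$.

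*Time shifts.* On $Q_{2^J/C_0}$, the functions $\omega_J\circ F_\rho^t$, $0\le t\le1$, lie within $1/J$ of a space of dimension at most $N'=N+1+\dim\mathcal P_H$. Fix $S\ge1$ and $0<\eta<1$. On $Q_{C_0S}$, their approximants lie in a ball of fixed radius in a normed space of dimension at most $N'$. This ball is covered by $m$ balls of radius $\eta/4$, with $m$ independent of $J$.

For large $J$, two of the $m+1$ functions $\omega_J\circ F_\rho^{j/m}$, $0\le j\le m$, therefore differ by at most $\eta$ on $Q_{C_0S}$. Composing with a backward flow and using (7), we obtain

$$|\omega_J\circ F_\rho^\tau-\omega_J|\le\eta\quad\text{on }Q_S,\qquad\text{for some }\tau\in\{1/m,2/m,\dots,1\}. \tag{12}$$

*Equicontinuity.* The operator $\hat{\mathcal L}$ is triangular with real diagonal on $\mathcal P_D$, and $\mathfrak n$ acts faithfully on $\mathcal P_D$. Hence $\operatorname{ad}\hat{\mathcal L}$ has real spectrum on $\mathfrak n$. For each $\tau>0$, it is therefore a polynomial in $\exp(\tau\operatorname{ad}\hat{\mathcal L})$. It follows that the fields

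$$\exp(j\tau\operatorname{ad}\hat{\mathcal L})X_i,\qquad 0\le j<\dim\mathfrak n,\quad 1\le i\le n,$$

generate $\mathfrak n$. They are thus bracket generating, and their flows are $\hat F^{-j\tau}\hat T^{se_i}\hat F^{j\tau}$.

Fix a point $y$. By the local form of Chow's theorem (Krener, 1974), some composition of $n$ of these flows, applied to $y$, has rank $n$ as a function of the times $(s_1,\dots,s_n)$ at a point $\bar s\in(-\eta,\eta)^n$. Follow it by the inverse of the composition at $\bar s$. The resulting map of $s$ is nonsingular at $\bar s$ and sends $\bar s$ to $y$.

Replace $\hat F,\hat T$ in this map by $F_\rho,T_\rho$. By $C^1$ convergence, the image of $(-\eta,\eta)^n$ contains a fixed neighbourhood of $y$ for all large $J$. Every point of this neighbourhood is reached from $y$ in at most $2n(2\dim\mathfrak n+1)$ steps of the form $F_\rho^{\pm\tau}$ or $T_\rho^v$ with $|v|<\eta$.

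This bound on the number of steps is independent of $\tau$ and $\eta$. By (7), all intermediate points lie in a set $Q_S$ that depends only on $y$. Apply (12) with this $S$, and intersect the neighbourhoods for the $m$ possible values of $\tau$. On the intersection, (11) and (12) give $|\omega_J-\omega_J(y)|\le C_y\eta$ for all large $J$. This proves equicontinuity.

*The limit.* A subsequence of $\omega_J$ converges locally uniformly to a continuous function $\omega$, whose distance from $\mathcal P_H$ on $Q_1$ is one. By (11), $\omega\circ\hat T^v-\omega$ is a polynomial in $(v,y)$. Thus $X_i\omega$ is a polynomial, and a power of $X_i$ annihilates it.

All determinants $\det[\omega(\hat F^{t_i}y^{(j)})]$ of size $N'+1$, with $t_i\in[0,1]$, vanish by passage to the limit. Hence the functions $\omega\circ\hat F^t$, $0\le t\le1$, span a finite dimensional space. This space contains their distributional time derivatives $\hat{\mathcal L}^j\omega$ at $t=0$.

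Lemma 3 shows that $\omega$ is a polynomial. By (10), its weight is at most $H$, which is a contradiction. ∎

By (4), the coordinates of weight one are linear forms in $x$. Let $E$ be their common kernel, and put

$$\nu=\max\{1,\ \deg(y_1|_E),\dots,\deg(y_n|_E)\}.$$

For $v\in E$, the directional derivative $\partial_v^{w_k-1}y_k$ has weight at most one, so $\partial_v$ annihilates it. Therefore

$$\deg(y_k|_E)\le w_k-1,\qquad \nu\le D-1. \tag{13}$$

**Proposition 5.** Let $0<\gamma<1/(\nu+2)$. For all sufficiently large $r$, every $(N,\kappa,\varepsilon)$-model on $Q_r$ with $N<K$ satisfies $\max\{\kappa,\varepsilon\}>r^\gamma$.

*Proof.* Suppose that models with $\kappa,\varepsilon\le\lambda:=r^\gamma$ exist for arbitrarily large $r$. After adding zero observables, we may take $N=K-1$. Choose $\beta$ with $\gamma(\nu+2)<\beta<1$ and set $\rho=r^\beta$, so that

$$\lambda^{\nu+2}=o(\rho). \tag{14}$$

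All constants below are independent of $r$ and of the model. From (2),

$$|\Phi(x)-\Phi(x')|\ge|x-x'|-2\lambda. \tag{15}$$

*Step 1: the encoder is close to a polynomial with small nonlinear coefficients.* Fix $H$ with $(1-\beta)H\ge D$. By (3) and (7), Lemma 4 applies to each component of $\Phi$, with the space $\operatorname{span}\{1,\Phi_1,\dots,\Phi_N\}$. Since $\operatorname{wt}(x_k)\le D$, we have $\Delta(r)=O(\lambda r^D)$. Hence there is a $P\in\mathcal P_H^N$ with

$$|\Phi-P|\le C\lambda\rho\quad\text{on }Q_{C_0^2\rho}. \tag{16}$$

For $x\in Q_\rho$, the polynomial $v\mapsto P(x+v)-P(x)$ is $O(\lambda\rho)$ on $\mathbb B_\rho$. By equivalence of norms on polynomials of bounded degree, $P'=\partial P/\partial x$ is $O(\lambda)$ on $Q_\rho$. Taking $x=0$ also gives

$$P(x)=P(0)+Mx+P_{\ge2}(x), \tag{17}$$

where $M=O(\lambda)$ and the terms $P_{\ge2}$ of degree at least two have coefficients $O(\lambda/\rho)$. Applying equivalence of norms to $P'\circ\delta_\rho$ yields

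$$|P'(x)-M|\le C\lambda\max_k\rho^{-w_k}|y_k(x)|\qquad(x\in Q_\rho). \tag{18}$$

*Step 2: $M$ is bounded below on $E$.* Put $s=C_1\lambda\rho$, where $C_1$ is a large constant. For $x\in E$ with $|x|\le s$, (13) and (14) give

$$\rho^{-w_k}|y_k(x)|\le C(C_1\lambda)^\nu/\rho=o(1/\lambda).$$

These points therefore lie in $Q_\rho$, and $P'(x)=M+o(1)$ there by (18). For a unit vector $v\in E$, integrate $P'$ from $0$ to $sv$. By (15) and (16),

$$s|Mv|\ge s-2\lambda-C\lambda\rho-o(s),$$

where $C$ is independent of $C_1$. Choosing $C_1$ large, we obtain $|Mv|\ge\frac12$ for all large $r$.

*Step 3: $K-n$ directions of the lifted space are nearly constant near the origin.* Let $G^t$ consist of the terms of $F^t$ of degree at least two in $x$. If $w_k=1$, then $y_k\circ F^t$ has weight at most one and is affine in $x$. Thus $G^t$ takes its values in $E$.

The space $V$ is spanned by $1$ and the components of $F^t$, $0\le t\le1$. So the components of these $G^t$ span a space of dimension $K-n$. Fix a basis $q_j=G^{t_j}_{i_j}$ of it. By Step 2, there are $\ell_j\in\mathbb R^N$ with $|\ell_j|\le2$ and $\ell_j^\top Mx=x_{i_j}$ for $x\in E$.

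By (17), the nonlinear part $\tilde q_j$ of $\ell_j^\top P\circ F^{t_j}$ differs from $q_j$ by $O(\lambda/\rho)$ in each coefficient. The linear part has coefficients $O(\lambda)$. By (7), trajectories from $\mathbb B_\rho$ remain in $Q_{C_0^2\rho}$ up to time one. Hence (3) and (16) give

$$\ell_j^\top A_{t_j}(\Phi(x)-\Phi(0))=\tilde q_j(x)+O(\lambda\rho)\qquad(x\in\mathbb B_\rho). \tag{19}$$

For a unit vector $c\in\mathbb R^{K-n}$, put

$$\xi=\sum_jc_jA_{t_j}^\top\ell_j,\qquad q=\sum_jc_j\tilde q_j,\qquad \mu=\max_{\mathbb B_\rho}|q|.$$

The coefficient norm of $q$ is bounded below uniformly in $c$, and all its terms have degree at least two. Thus $\mu\ge\rho^2/C$. Since $\Phi$ is $\lambda$-Lipschitz and $\lambda=o(\rho)$, (19) implies

$$\rho^2/C\le\mu\le2\lambda\rho|\xi|. \tag{20}$$

In particular $\xi\ne0$, so the vectors $A_{t_j}^\top\ell_j$ span a subspace $\Xi$ of dimension $K-n$.

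For $|x|\le\sigma\le\rho$, we have $|q(x)|\le C(\sigma/\rho)^2\mu$. Combining this with (19) and (20) gives

$$|\xi^\top(\Phi(x)-\Phi(0))|\le C\Big(\frac{\lambda\sigma^2}{\rho}+\lambda^2\Big)|\xi|\qquad(\xi\in\Xi,\ |x|\le\sigma). \tag{21}$$

If $K=n$, this holds trivially with $\Xi=\{0\}$.

*Step 4: the remaining directions cannot encode the state.* The complement $\Xi^\perp$ has dimension $n-1$. By the Borsuk–Ulam theorem, the projection of $\Phi$ onto $\Xi^\perp$ takes the same value at two points $\pm x$ with $|x|=\sigma$. Then $\Phi(x)-\Phi(-x)\in\Xi$, and (15) and (21) give

$$2\sigma-2\lambda\le C(\lambda\sigma^2/\rho+\lambda^2).$$

Take $\sigma=C_2\lambda^2$. By (14), $\lambda^3=o(\rho)$, so $\sigma\le\rho$ and $\lambda\sigma^2/\rho=o(\sigma)$. For a large constant $C_2$, this is a contradiction. ∎

*Proof of Theorem 1(b).* Since $\operatorname{wt}(x_k)\le D$, a large ball $\mathbb B_R$ contains $Q_r$ with $r=cR^{1/D}$, for a constant $c>0$. Restrict the model to $Q_r$. As $D\ge2$, we can choose $\gamma$ with $1/(2D)<\gamma<1/(D+1)$. Proposition 5 applies by (13), and $r^\gamma>R^{1/(2D^2)}$ for large $R$. ∎

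**Remark.** It is essential that (3) concerns the lifted state. Suppose that only decoded predictions on $[0,1]$ were required. The trajectories $z(t)=(x,\Lambda tx,\Lambda t)$ solve an affine system of dimension $2n+1$. For $x\in\mathbb B_R$, the decoder $z(t)\mapsto F^tx$ has Lipschitz constant $1+O_R(1/\Lambda)$. This model leaves the nonlinear dynamics to the decoder, and its lifted state does not track $\Phi(x(t))=(x(t),0,0)$.

### 2.3 Optimality of the monomial procedure

Fix a sparsity pattern, that is, sets $S_k$ of exponents of degree at most $d$ in $x_1,\dots,x_{k-1}$, with $S_1=\emptyset$. Write $p_k=\sum_{j\in S_k}\alpha_{kj}x^j$. Then

$$\mathcal Lx^m=(a\cdot m)x^m+\sum_k\sum_{j\in S_k}m_k\alpha_{kj}\,x^{m-e_k+j}. \tag{22}$$

Draw an edge $m\to m-e_k+j$ whenever $m_k\ge1$ and $j\in S_k$. Let $\mathcal D$ be the set of nonconstant monomials reachable from $x_1,\dots,x_n$, including the states themselves. This is the dictionary obtained by applying the procedure of Iacob et al. (2023) to the terms present in the system, as they do in their example. Define

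$$w_k=\max\Big(\{1\}\cup\Big\{\sum_{i<k}j_iw_i:\ j\in S_k\Big\}\Big).$$

**Theorem 6.** For each sparsity pattern and all $(a,\alpha)$ outside a proper algebraic subset, the following hold.

(a) $K=|\mathcal D|$.

(b) On every bounded set, there is an exact time invariant model of dimension $n$ with polynomial encoder and decoder.

(c) Let $0<\gamma<1/3$. For sufficiently large $r$, every model with $N<|\mathcal D|$ on the box $\{|x_k|\le r^{w_k}\text{ for all }k\}$ has $\max\{\kappa,\varepsilon\}>r^\gamma$. On this box, there is a model with $N=|\mathcal D|-1$, $\kappa=O(1)$ and $\varepsilon=O(r)$.

On these boxes, the least cost of using fewer observables thus lies between $r^{1/3-o(1)}$ and $O(r)$, with exponents independent of $n$ and $d$.

*Proof.* Order exponents lexicographically, comparing the last entry first. Every edge decreases this order. For the choice $a_k=(D+1)^k$, the number $a\cdot m$ is strictly increasing on exponents of degree at most $D$.

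(a) Always $V\subset W:=\operatorname{span}(\mathcal D\cup\{1\})$. Equality is a full rank condition on a matrix polynomial in $(a,\alpha)$, so one example suffices. Take the above $a$ and all $\alpha_{kj}=-1$.

The spectrum of $\mathcal L|_W$ is simple. Let $\xi$ be the left eigenvector for $a\cdot m$, normalized by $\xi(x^m)=1$. It vanishes on smaller monomials. For $m'>m$, (22) gives

$$(a\cdot m'-a\cdot m)\,\xi(x^{m'})=\sum_{k,j}m'_k\,\xi(x^{m'-e_k+j}).$$

By induction, $\xi$ is nonnegative on all monomials and positive on those from which $x^m$ is reachable. It is therefore positive on $1$ or on some $x_k$. No left eigenvector annihilates the invariant subspace $V$, so $V=W$.

(b) Generically, the numbers $a\cdot m$ with $|m|\le D$ are distinct. By (22), there are then eigenfunctions $\psi_k$ such that $\psi_k-x_k$ is a polynomial in $x_1,\dots,x_{k-1}$. The map $\psi$ has a polynomial inverse and linearizes (1). Rescaling it normalizes the decoder.

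(c) The coordinates $y=x$, with the stated weights, satisfy (4) and the weight bounds of Lemma 2. The condition $\mathfrak n(0)=\mathbb R^n$ is again a polynomial rank condition. We verify it for the above $a$ and all $\alpha_{kj}=1$.

Suppose that it first fails for the subsystem formed by the first $k$ equations. Then $w_k\ge2$, and the proof of Lemma 2 gives a homogeneous polynomial $\chi=x_k-h=\sum_m\zeta_mx^m$ satisfying (5) for this subsystem. For $m\ne e_k$, its coefficients obey

$$(a_k-a\cdot m)\zeta_m=\sum m'_l\,\zeta_{m'},$$

where the sum is over the weight-preserving edges $m'\to m=m'-e_l+j$. Here $a_k>a\cdot m$. Downward induction shows that all $\zeta_m\ge0$, with strict inequality if $m$ is reachable from $e_k$ along such edges.

Such edges allow every variable of weight at least two to be replaced by earlier variables. Thus $\chi$ contains a nonconstant monomial in the variables of weight one. This contradicts (5), since $X_i=\partial_i$ when $w_i=1$.

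Generically, then, Proposition 5 applies with $y=x$ and $\nu=1$. This gives the lower bound.

For the upper bound, generic diagonalizability gives $V=\mathbb Rx_1\oplus V'$, where $V'$ is invariant and contains $1$. Choose $c_k$ with $x_k-c_kx_1\in V'$ for $k\ge2$. Complete these functions and $1$ to a basis of $V'$, scaling the added functions to be 1-Lipschitz on the box. The $K-1$ nonconstant basis elements satisfy (3) exactly. The decoder $z\mapsto(0,z_1,\dots,z_{n-1})$ has error $O(|x_1|)=O(r)$. ∎

**Corollary 7.** The largest value of $K$ over all systems (1) is

$$K_{n,d}=\#\Big\{m\in\mathbb Z_{\ge0}^n\setminus\{0\}:\ \sum_im_id^{i-1}\le d^{n-1}\Big\}.$$

It is attained by almost every such system, and

$$\frac{d^{n(n-1)/2}}{(n-1)!}\le K_{n,d}\le3\,d^{n(n-1)/2}.$$

*Proof.* Edges do not increase $\sum_im_id^{i-1}$, so $K\le K_{n,d}$.

For the full pattern and $k\ge2$, we claim that every monomial $x^m$ in $x_1,\dots,x_k$ with $\sum_im_id^{i-1}\le sd^{k-1}$ is reachable from $x_k^s$. Keep $m_k$ of the factors $x_k$. If $k=2$, replace the others by powers of $x_1$ whose exponents lie in $\{0,\dots,d\}$ and sum to $m_1$. If $k>2$, replace each of them by $x_{k-1}^d$ and use induction. Taking $k=n$ and $s=1$ gives $|\mathcal D|=K_{n,d}$, and Theorem 6(a) applies.

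Exchanging $e_n$ for $0$, we see that $K_{n,d}$ counts the lattice points of the simplex $\{m\in\mathbb R_{\ge0}^{n-1}:\sum_im_id^{i-1}\le d^{n-1}\}$. The unit cubes based at these points cover the simplex, whose volume is the stated lower bound. The count is at most $\prod_{j=1}^{n-1}(d^j+1)\le3d^{n(n-1)/2}$. ∎

For $d=2$ and $n=2,\dots,6$, the values are $3,\ 9,\ 35,\ 201,\ 1827$.

### 2.4 Systems with input

Let $\dot x=f(x)+g(x)u$, with $f$ as in (1) and with $u=0$ admissible. Following Iacob et al. (2023), the encoder of Theorem 1(a) gives the exact linear parameter-varying form

$$\dot z=Az+b+B(x)u,\qquad B(x)=\frac{\partial\Phi}{\partial x}(x)g(x),$$

where $x$ is a projection of $z$. Conversely, Theorem 1(b) applies to any lifted model that is affine in $z$ when $u=0$. Hence the dimension threshold is still $K$, whatever dependence on the input is allowed.

## 3. Example

We apply the results to the fourth order system of Iacob et al. (2023).

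### 3.1 Autonomous case

The system is

$$\begin{aligned}
\dot x_1&=a_1x_1,&\dot x_3&=a_3x_3+\alpha_2x_1x_2+\alpha_3x_2^2,\\
\dot x_2&=a_2x_2+\alpha_1x_1^3,\qquad&\dot x_4&=a_4x_4+\alpha_4x_1x_2x_3 .
\end{aligned}$$

Its dictionary has 19 monomials, and its weights are $(1,3,6,10)$. For almost all coefficients, four observables give an exact model. Nevertheless, by Theorem 6(c), every model with at most 18 observables has $\max\{\kappa,\varepsilon\}\ge r^{1/3-o(1)}$ on the corresponding boxes.

The values simulated by Iacob et al., $a_k=-\frac12$ and $\alpha_k=-\frac15$, are exceptional. To compute $K$, we construct successively coordinates $\psi_k$ with $\mathcal L\psi_k=-\psi_k/2$. Write $p_k=-\frac15\sum_{j\ge2}p_{kj}(\psi_1,\dots,\psi_{k-1})$, with $p_{kj}$ homogeneous of degree $j$. Then $\psi_k$ is defined by

$$x_k=\psi_k+\sum_{j\ge2}\frac{2}{5(j-1)}\,p_{kj}(\psi).$$

All coefficients are nonnegative, so no terms cancel. The nonlinear homogeneous parts contain the following monomials.

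| Degree | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|
| 2 | | $\psi_1\psi_2,\ \psi_2^2$ | |
| 3 | $\psi_1^3$ | | $\psi_1\psi_2\psi_3$ |
| 4 | | $\psi_1^4,\ \psi_1^3\psi_2$ | $\psi_1^2\psi_2^2,\ \psi_1\psi_2^3$ |
| 5 | | | $\psi_1^4\psi_3$ |
| 6 | | $\psi_1^6$ | $\psi_1^5\psi_2,\ \psi_1^4\psi_2^2$ |
| 8 | | | $\psi_1^8,\ \psi_1^7\psi_2$ |
| 10 | | | $\psi_1^{10}$ |

A part of degree $j$ has eigenvalue $-j/2$. Hence $V$ is spanned by $1$, the four $\psi_k$, and one polynomial for each of the ten nonempty cells. Their supports are disjoint, so $K=14$. For these values, five of the 19 observables can be saved with no error and with $\kappa$ arbitrarily close to one. By Theorem 1(b), saving a sixth forces distortion or error to grow at least as a power of the radius.

### 3.2 Input-driven case

With $g(x)=[1\ \ x_1\ \ x_2^2\ \ \sin x_3]^\top$, Section 2.4 gives the same thresholds for the parameter-varying form: 19 for almost all coefficients, and 14 for the simulated values.

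## 4. Conclusion

For triangular polynomial systems, including the state among the observables costs nothing in dimension if distortion, reconstruction error and lifted prediction error must stay bounded on growing domains. Under this requirement, the monomial procedure is optimal for almost all coefficients of every sparsity pattern. The radius $R_0$ comes from a compactness argument and is not explicit, so the results do not exclude smaller models on a prescribed bounded domain. An effective bound on $R_0$ and the best growth exponent remain open.
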